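# A Short Proof of Corrected False Discovery Rate Guarantees for the PC-p Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** The PC-p algorithm of Strobl, Spirtes and Visweswaran attaches a p-value to every edge of an estimated causal graph. Their main theorem asserts that the Benjamini-Yekutieli formula then estimates the false discovery rate (FDR) conservatively and controls it strongly. The statement is false as printed, because the formula counts only the hypotheses that survive the search. We prove both conclusions, for all edges and under the original assumptions, when the formula counts all hypotheses that the algorithm can report. The proof consists of two short lemmas and a union bound. It also determines, up to a constant factor, how large a fixed count must be. For a list of hypotheses chosen in advance, we show that the length of the list suffices.

## 1. Introduction

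Scientists who learn a causal graph from data need to know how many of its edges they can trust. The PC algorithm (Spirtes et al., 2000) runs many conditional independence (CI) tests but gives no such assessment. A natural target is the FDR, the expected proportion of wrong edges among those reported.

One line of work estimates this quantity by resampling (Listgarten and Heckerman, 2007). Another gives each adjacency the largest p-value among its CI tests and applies a multiple testing procedure (Tsamardinos and Brown, 2008; Li and Wang, 2009; Armen and Tsamardinos, 2014). Bortolato and Roma (2026) do the same with e-values. This second line of work concerns adjacencies only. Jahn et al. (2026) also account for orientations, but with a different algorithm and error measure.

Strobl, Spirtes and Visweswaran (2016), henceforth SSV, extended the edge p-values to arrows. Their main theorem (Theorem 7 in Section 5.7 of the arXiv text, to which we refer throughout) claims conservative estimation and strong control under faithfulness and a zero Type II error rate. Their argument derives a Type I error bound for each of five kinds of edge, using an auxiliary assumption on the tests. It then invokes the theorem of Benjamini and Yekutieli (2001), henceforth BY. We know of no other proof.

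**No proof of the printed statement is possible.** The BY theorem concerns a fixed family of hypotheses, whereas PC-p selects its family from the data. Three independent Gaussian variables already refute both conclusions (Proposition 6). We therefore prove the theorem under each of the two natural ways to fix the family.

1. *Count every hypothesis that PC-p can report.* Both conclusions then hold for the whole output, with the graph, p-values and assumptions unchanged (Theorem 3 and Corollary 4). This costs power, but Proposition 7 shows that Theorem 3 is optimal among fixed counts, up to a constant factor.
2. *Choose the hypotheses in advance.* Control then holds with the usual count. So does estimation, provided that the Type II error rate is also zero at the threshold of estimation (Theorem 5). This proviso cannot be dropped (Proposition 8).

Our main proof avoids separate error bounds for the arrows. Every wrong edge rests on a false adjacency and inherits a p-value at least as large as that adjacency's. One fixed CI test per non-adjacent pair therefore accounts for all errors. Neither the auxiliary assumption nor the BY theorem is needed.

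Several ingredients come from earlier work. Comparing an adjacency p-value with the test of one true separating set is the argument of the adjacency papers above and of SSV's Theorem 4. Jahn et al. (2026) use the same parent sets as we do, also to handle orientations. Lemma 2 adapts the standard soundness argument for the rules of Meek (1995). Bortolato and Roma (2026) point out the error of counting hypotheses after selection, and illustrate it by simulation for e-values.

Section 2 fixes notation. Sections 3 and 4.1 contain the main proof, Section 4.2 treats fixed lists, and Section 5 gives the counterexamples.

## 2. Preliminaries

### 2.1 Causal Graphs

Let $G$ be a directed acyclic graph (DAG) on $d\ge2$ variables, and put $N=\binom d2$. Write $\mathrm{Pa}(B)$ for the parents of $B$. A *non-edge* is a pair that is non-adjacent in $G$. Fix a topological order. We use three textbook facts about d-separation (Spirtes et al., 2000).

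- No set d-separates two adjacent vertices.
- If $\{A,B\}$ is a non-edge and $A$ precedes $B$, then $\mathrm{Pa}(B)$ d-separates $A$ and $B$.
- A set $S$ blocks a path $A-C-B$ exactly when $C$ is a non-collider in $S$, or a collider such that neither $C$ nor any descendant of $C$ is in $S$.

Markov equivalent DAGs have the same d-separations, and hence the same adjacencies. The CPDAG of $G$ has these adjacencies, together with the arrows shared by all DAGs equivalent to $G$.

### 2.2 The PC-p Algorithm

Let $p_{AB|S}\in[0,1]$ be the p-value for the independence of $A$ and $B$ given $S$. PC-p takes a threshold $\alpha\in(0,1)$ and builds a graph $\widehat G$ in three stages.

*Stage 1* starts from the complete graph. For $l=0,1,\dots$, it freezes the neighbor sets and tests each remaining pair $A,B$ given the size-$l$ subsets of the other neighbors of $A$, and of $B$. The first p-value above $\alpha$ deletes the pair, and its conditioning set is recorded as $S_{AB}$. The stage ends when no larger subsets remain. Let $\widehat{\mathrm{Ne}}(B)$ be the final neighbor set of $B$. Since neighbor sets only shrink, a surviving pair has been tested given every subset of $\widehat{\mathrm{Ne}}(B)\setminus\{A\}$.

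*Stage 2* draws the v-structure $A\to C\leftarrow B$ whenever $C$ is a common neighbor of a deleted pair $A,B$ and $C\notin S_{AB}$.

*Stage 3* proceeds in rounds. It turns $A-B$ into $A\to B$ given any of the following premises:

1. $C\to A$, with $C,B$ non-adjacent;
2. $A\to C\to B$;
3. $A-C\to B$ and $A-D\to B$, with $C,D$ non-adjacent.

When orientations conflict in Stage 2 or 3, the edges involved are made undirected and marked ambiguous. Marked edges take no further part in the rules.

### 2.3 Hypothesis Testing

The edge-specific hypotheses are built from two kinds of *atoms*.

- The atom $(A-B)$ says that $A$ and $B$ are adjacent in $G$. Its p-value $p_{A-B}$ is the largest one obtained for the pair in Stage 1. We set it to $1$ if the pair was deleted.
- The atom $\gamma_{AB|C}$ says that $A$ and $B$ are dependent given each subset of $\mathrm{Pa}(A)\setminus\{B\}$ or $\mathrm{Pa}(B)\setminus\{A\}$ that contains $C$. Its p-value is the maximum of $p_{AB|S}$ over the subsets $S$ of $\widehat{\mathrm{Ne}}(A)\setminus\{B\}$ or $\widehat{\mathrm{Ne}}(B)\setminus\{A\}$ that contain $C$. An empty maximum is $0$.

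An *edge test* is a formula $T$ in these atoms, and its null hypothesis is that $T$ is false. Every adjacency starts with the test $(A-B)$. An arrow drawn in Stage 2 or Stage 3 receives, respectively,

$$
\begin{aligned}
T(A\to C)&=(A-C)\wedge\bigvee_B\big[(B-C)\wedge\gamma_{AB|C}\big],\\
T(A\to B)&=(A-B)\wedge\bigvee_{\text{applications}}\ \bigwedge_{\text{premise edges }f}T(f).
\end{aligned}\tag{1}
$$

The disjunctions range over the v-structures or rule applications that drew the arrow. The p-value $P_T$ is obtained by replacing each atom by its p-value, $\wedge$ by a maximum, and $\vee$ by a sum. This summarizes Table 1 and Section 5.5 of SSV. The *support* of $T$ is the set of pairs that occur in $T$ as adjacency atoms.

We make the following assumptions throughout.

- **(A1)** The distribution is Markov and faithful to $G$: conditional independence coincides with d-separation.
- **(A2)** The CI p-values are valid: $\Pr(p_{AB|S}\le t)\le t$ for all $t\ge0$ whenever the independence holds.
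- **(A3)** The Type II error rate is zero: almost surely, every executed CI test with a false null has a p-value of at most $\alpha$.

These are the assumptions of SSV, with the validity of the tests made explicit. Their remaining requirement, that the tests for $\gamma$ be run, is part of the algorithm. The p-values may have any dependence. We ignore events of probability zero.

### 2.4 False Discovery Rate

The *reported* tests are those attached to the edges of $\widehat G$. Let $m\le N$ be the number of distinct reported tests. Call one *wrong* if its null is true, or if it is attached to an arrow that is not in the CPDAG of $G$. Our upper bounds therefore cover both notions of error, and the errors in our counterexamples satisfy both.

Let $R(t)$ count the reported tests with $P_T\le t$, and let $V(t)$ count the wrong ones among them. With $H_M=\sum_{i=1}^M1/i$, define

$$
\mathrm{FDR}(t)=\mathbb E\,\frac{V(t)}{\max\{R(t),1\}},\qquad
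\widehat{\mathrm{FDR}}_M(t)=\frac{MH_M\,t}{\max\{R(t),1\}}.
$$

Given $q\in(0,1)$, let $\alpha^*$ be the largest $t\in[0,1]$ with $\widehat{\mathrm{FDR}}_M(t)\le q$. *Conservative point estimation* and *strong control* mean, respectively,

$$
\mathbb E\,\widehat{\mathrm{FDR}}_M(t)\ge\mathrm{FDR}(t),\tag{E}
$$

$$
\mathrm{FDR}(\alpha^*):=\mathbb E\,\frac{V(\alpha^*)}{\max\{R(\alpha^*),1\}}\le q.\tag{C}
$$

The printed theorem of SSV asserts (E) and (C) with $M=m$.

## 3. Lower Bounds on the P-Value

For each non-edge $e=\{A,B\}$ with $A$ preceding $B$, define

$$U_e=p_{AB|\mathrm{Pa}(B)}.$$

The choice of this test does not depend on the data, so (A1) and (A2) give $\Pr(U_e\le t)\le t$.

### 3.1 Skeleton Discovery

**Lemma 1.** *Stage 1 deletes no edge of $G$, and each recorded set $S_{AB}$ d-separates $A$ and $B$. If the support of an edge test $T$ contains a non-edge $e$, then $P_T\ge U_e$.*

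*Proof.* By (A3), a p-value above $\alpha$ comes from a true independence. By (A1), this is a d-separation. This proves the first sentence.

Now let $e=\{A,B\}$ with $A$ preceding $B$. Since no true edge is deleted, $\mathrm{Pa}(B)\subseteq\widehat{\mathrm{Ne}}(B)\setminus\{A\}$. If $e$ survives, it has therefore been tested given $\mathrm{Pa}(B)$, and $p_{A-B}\ge U_e$. Otherwise $p_{A-B}=1\ge U_e$. A maximum or sum of nonnegative numbers is at least each of them, so $P_T\ge p_{A-B}$. ∎

### 3.2 V-Structures and Orientation Rules

**Lemma 2.** *The support of every wrong reported test contains a non-edge.*

*Proof.* Fix any DAG $G'$ equivalent to $G$. If the pair $X,Z$ was deleted, then $S_{XZ}$ blocks every path $X-Y-Z$ of $G'$, by Lemma 1. On such a path,

$$Y\text{ is a collider}\iff Y\notin S_{XZ}.\tag{2}$$

We show by induction, in the order in which arrows are drawn, that an arrow lies in $G'$ if the support of its test contains no non-edge. For Stage 2 this follows from (2).

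In Stage 3, the support of each premise lies inside the support of the conclusion. Hence all premise adjacencies are in $G'$, and by induction so are all premise arrows.

- *Rule 1.* The edge $A-B$ is undirected and unmarked, so Stage 2 did not draw $C\to A\leftarrow B$. Thus $A\in S_{CB}$. By (2), $C\to A$ forces $A\to B$.
- *Rule 2.* Acyclicity forces $A\to B$.
- *Rule 3.* The edge $A-C$ is undirected and unmarked, so similarly $A\in S_{CD}$. If $G'$ contained $B\to A$, acyclicity would force $C\to A\leftarrow D$, contrary to (2).

Now take a reported test whose support contains no non-edge. We have shown that any arrow carrying it is in the CPDAG. Its adjacency atoms are true. Each of its atoms $\gamma_{AB|C}$ comes from a v-structure whose two adjacencies are in the support. By (2), $A\to C\leftarrow B$ holds in $G$, so $A$ and $B$ are dependent given any set containing $C$. All atoms are thus true, and so is the formula. The test is not wrong. ∎

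## 4. Estimating and Controlling the False Discovery Rate

### 4.1 Hypotheses Selected by PC-p

We can now prove the main result.

**Theorem 3.** *Under (A1)–(A3), $\Pr(V(t)\ge1)\le Nt$ for every $t\ge0$. Moreover, (E) holds for every $t$, and (C) for every $q$, whenever the possibly random integer $M$ satisfies*

$$MH_M\ge N\max\{m,1\}.$$

*In particular, both hold for any fixed $M$ with $MH_M\ge N^2$.*

*Proof.* By Lemmas 1 and 2, $V(t)\ge1$ implies that $U_e\le t$ for some non-edge $e$. The union bound gives

$$\mathrm{FDR}(t)\le\Pr(V(t)\ge1)\le Nt.$$

Since $R(t)\le m$, we always have $\widehat{\mathrm{FDR}}_M(t)\ge Nt$. This proves (E). It also gives $\alpha^*\le q/N$, so

$$\mathrm{FDR}(\alpha^*)\le\Pr(V(q/N)\ge1)\le q.\qquad∎$$

The theorem of SSV follows once the count is taken before selection.

**Corollary 4.** *Let $M$ be the number of distinct edge tests that PC-p can report on $d$ variables. Then (E) and (C) hold under (A1)–(A3).*

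*Proof.* There are $N$ tests for adjacencies and $N(d-2)$ for single v-structures. There are another $N(d-2)(d-3)$ for an arrow from the collider of a single v-structure to a fourth vertex. Hence $M\ge N(d^2-4d+5)$.

If $d=2$, then $M=N=1$. Otherwise $M\ge6$, so $H_M\ge2$ and $MH_M\ge2N(d^2-4d+5)\ge N^2$. The last inequality is equivalent to $3d^2-15d+20\ge0$, which always holds. ∎

The argument is a Bonferroni bound, and its most economical use is simply to keep the edges with $P_T\le q/N$. It also bounds the damage in the printed procedure. With $M=m\ge1$ we have $\alpha^*\le q$, so that procedure satisfies

$$\mathrm{FDR}(\alpha^*)\le Nq.\tag{3}$$

### 4.2 Hypotheses Fixed in Advance

The last step of SSV's argument treats the edge tests as a fixed family. In that setting the count need not be enlarged.

For this subsection, choose a list of $m\ge1$ edge tests before seeing the data, each an adjacency atom or a formula built by (1). Evaluate all of them after Stage 1, as in Section 2.3. Let $R$ and $V$ refer to this list, where a test is wrong if its null is true.

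**Theorem 5.** *Under (A1)–(A3), (C) holds with $M=m$. So does (E) at $t$, if either the listed tests have zero Type II error rate at $t$, or the CI tests have zero Type II error rate at every positive threshold.*

The two calculations below are known. The one for control is the BY argument as presented by Wang (2022); see also Blanchard and Roquain (2008). The one for estimation follows Storey et al. (2004) and Armstrong (2022, Theorem 3.2).

*Proof.* Call a listed test $T$ *suspect* if there is a fixed non-edge $e$ with $P_T\ge U_e$ almost surely. We first show that any other test is a true formula and uses only CI tests with false nulls.

By Lemma 1, its support consists of edges of $G$, which settles its adjacency atoms. Consider an atom $\gamma_{AB|C}$, with $A$ preceding $B$. The pairs $\{A,C\}$ and $\{B,C\}$ are in the support. There are three cases.

- If $A,B$ are adjacent in $G$, they are dependent given every set.
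- If they are non-adjacent and $C\to B$, then $\mathrm{Pa}(B)$ is among the sets tested for this atom. This would make $T$ suspect.
- Otherwise $B\to C$, so $C$ follows both vertices and $A\to C\leftarrow B$. Then $A,B$ are dependent given every set containing $C$.

This proves the claim. In particular, every wrong test is suspect.

*Control.* Put $c=q/(mH_m)$ and $\rho=\max\{R(\alpha^*),1\}$, so that $\alpha^*\le c\rho$. Let $w_r=1/r-1/(r+1)$ for $r<m$, and $w_m=1/m$. Then $\sum_{r\ge\rho}w_r=1/\rho$ and $\sum_r rw_r=H_m$. For a suspect test,

$$
\mathbb E\,\frac{\mathbf 1\{P_T\le\alpha^*\}}{\rho}
\le\mathbb E\sum_{r=1}^m w_r\mathbf 1\{U_e\le cr\}
\le cH_m=\frac qm.
$$

Summing over the wrong tests gives (C).

*Estimation.* Let $s$ be the number of non-suspect tests, which is not random. Under either hypothesis, all of them have $P_T\le t$ almost surely. Let $R_0$ count the suspect tests with $P_T\le t$. Then $V(t)\le R_0$, $R(t)=s+R_0$ and $\mathbb ER_0\le mt$. Since $H_m\ge1$,

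$$
\mathbb E\,\widehat{\mathrm{FDR}}_m(t)-\mathrm{FDR}(t)
\ge\mathbb E\,\frac{mt-R_0}{\max\{s+R_0,1\}}
\ge\frac{mt-\mathbb ER_0}{\max\{s+mt,1\}}\ge0.
$$

The middle step replaces $R_0$ by $mt$ in the denominator. This cannot increase the fraction, whichever sign its numerator has. ∎

## 5. Counterexamples

### 5.1 Counting Only the Surviving Hypotheses

**Proposition 6.** *For the tests reported by PC-p and $M=m$, both (E) and (C) can fail under (A1)–(A3). The factor $N$ in (3) is best possible.*

*Proof.* Take at least $d+2$ observations of $d$ independent standard Gaussian variables, and use the exact $t$-test of zero partial correlation. The graph $G$ is empty. No CI null is false, so (A3) holds.

The $N$ marginal p-values are uniform and pairwise independent. This is clear for disjoint pairs. For two pairs sharing a variable, condition on the observations of that variable: the two p-values are then independent and uniform.

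Let $q\le\alpha$. For a pair $e$, let $E_e$ be the event that its marginal p-value is at most $q$ while all others exceed $\alpha$. These events are disjoint, and $\Pr(E_e)\ge q-(N-1)q\alpha$.

On $E_e$, only $e$ survives and no further tests are run. Thus $m=1$ and $\alpha^*=q$, and the single discovery is wrong. It follows that

$$\min\{\mathrm{FDR}(\alpha^*),\mathrm{FDR}(q)\}\ge Nq\,[1-(N-1)\alpha].$$

Letting $q=\alpha\to0$ shows that (3) is sharp.

For $d=3$ and $q=\alpha=0.05$, the lower bound is $0.135$, so (C) fails. Also $mH_m\le5.5$ and $\Pr(m\ge1)\le0.15$. Hence $\mathbb E\,\widehat{\mathrm{FDR}}_m(0.05)<0.042$, so (E) fails. ∎

### 5.2 Using a Smaller Fixed Count

Theorem 5 shows that $M=N$ gives control for the list of all adjacencies. It does not suffice for arrows, because one false adjacency can reverse many of them. The tests in the next two examples are artificial, but they satisfy all the assumptions.

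**Proposition 7.** *Let $q<1/4$, and let $d=5k+1$ for an integer $k\ge1/\alpha$. If a fixed $M$ gives (C) for the tests reported by PC-p whenever (A1)–(A3) hold, then $MH_M\ge N^2/1800$.*

*Proof.* Take two sets $K,L$ of $k$ vertices, and form a complete DAG on $K\cup L$ with $K$ preceding $L$. Add a vertex $W$ with parent set $L$, paths $W\to Y_i\to Z_i$ for $i=1,\dots,k$, and isolated vertices $X_1,\dots,X_k$. This DAG has no unshielded collider. Take any distribution satisfying (A1).

Draw $(I,J)$ uniformly from $\{1,\dots,k\}^2$, and independently draw $u$ uniformly from $[0,k^{-2}]$. Let each CI test return $0$ if its null is false and $1$ if its null is true, with the following exceptions, all of which have true nulls.

| Pair | Conditioning set $S$ | P-value |
|---|---|---|
| $X_J,Y_I$ | any | $u$ |
| $X_J,Z_I$ | $S\ne\emptyset$ | $u$ |
| $X_J,W$ | $Y_I\notin S$ | $\alpha$ |

A given test in the first two rows is exceptional with probability $k^{-2}$. For $t<1$, its p-value is therefore at most $t$ with probability $k^{-2}\min\{1,k^2t\}\le t$. A given test in the last row is exceptional with probability at most $1/k\le\alpha$. So (A2) holds, and (A3) holds at every threshold.

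Stage 1 returns the true skeleton plus $X_J-Y_I$. It records $S_{X_JZ_I}=\emptyset$ and $S_{X_JW}=\{Y_I\}$. The only v-structure drawn is therefore $X_J\to Y_I\leftarrow Z_I$, with p-value $u$. In successive rounds, Rule 1 draws:

1. $Y_I\to W$, from two premises, with p-value $2u$;
2. the arrows from $W$ to $L$ and to each $Y_i$ with $i\ne I$;
3. the arrows from $L$ to $K$, and $Y_i\to Z_i$ for $i\ne I$.

Each arrow in the last two rounds has one premise and p-value $2u$. No other rule applies and no conflict occurs. The edges inside $K$ and inside $L$ stay undirected, with p-value $0$.

There are $2k^2+2k+1\le4k^2$ edges. The $k^2$ arrows from $L$ to $K$ have distinct tests. All of these arrows are reversed in $G$, and their formulas are false because they require $(X_J-Y_I)$. Thus $R(t)\ge k^2$ and $V(t)/R(t)\ge1/4$ for every $t\ge2u$.

If $2u\le qk^2/(MH_M)$, then $\widehat{\mathrm{FDR}}_M(2u)\le q$, so $\alpha^*\ge2u$. Therefore

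$$\mathrm{FDR}(\alpha^*)\ge\frac14\min\Big\{1,\frac{qk^4}{2MH_M}\Big\}.$$

Since $q<1/4$, (C) forces $MH_M\ge k^4/8$. The claim follows from $N\le15k^2$. ∎

### 5.3 Estimating Below the Search Threshold

**Proposition 8.** *For a fixed list, (A1)–(A3) alone do not imply (E) with $M=m$.*

*Proof.* Let $G$ have $8$ vertices and $14$ edges, and list all $28$ adjacency atoms. Take $t=0.001<\alpha$. Choose one of the $14$ non-edges uniformly and call it $e$. Let $F$ be an independent event of probability $14t$.

CI tests return $0$ for false nulls and $1$ for true nulls, with two exceptions on $F$. There, tests of $e$ with a true null return $t$, and tests of edges of $G$ return $\alpha$. Both (A2) and (A3) hold.

On $F$ we have $V(t)=R(t)=1$. Otherwise $V(t)=0$ and $R(t)=14$. Since $H_{28}<4$,

$$\mathbb E\,\widehat{\mathrm{FDR}}_{28}(t)\le112\,t\,(14t+1/14)<10t<14t=\mathrm{FDR}(t).\qquad∎$$

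## 6. Conclusion

Without Type II errors, every mistake of PC-p traces back to a false adjacency, and its p-value is at least that of one fixed, valid CI test. This observation gives conservative estimation and strong control across all edges, once hypotheses are counted before selection. The printed count does not give these guarantees, and no fixed count substantially below that of Theorem 3 gives control. Our examples leave room for sharper results that use the structure of particular CI tests or a different data-dependent correction.
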